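# Steering Strengths That Work for Every Network, and the Prompts They Require

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation steering adds $\alpha$ times a difference of means to a hidden state of a language model. Existing proofs that this promotes the target concept assume a very simple map from the steered state to the output. We ask which strengths $\alpha$ work whatever the rest of the network computes, and how many prompts they require. Negative prompts are sampled from the model itself.

For Gaussian activations we find the exact worst case: the average concept probability increases on $[0,1]$ and exceeds its unsteered value on $(0,2)$. No other activation law has such a guarantee. Our main results concern $q$ pairs of prompts in dimension $d$. Estimating the steering vector takes order $d$ prompts, but steering with it takes only order $\sqrt d$. No rule that moves along one learned direction can do with fewer, even with the best strength for each input. Shrinking the activation toward the negative mean by a factor of about $1-\alpha^2/q$ removes the dependence on $d$: for a concept of base rate $p$ and Mahalanobis signal $\kappa$, order $(1+\log(1/p))/\kappa^2$ prompts then suffice.

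## 1. Introduction

A cheap way to change the behavior of a language model is to edit one of its hidden states. One averages the state over $q$ prompts that show a concept and over $q$ reference prompts. Writing $\hat v$ for the difference of the two averages, one then applies

$$h\leftarrow h+\alpha\hat v . \tag{1}$$

Taimeskhanov, Vaiter and Garreau (2026) began the theory of the strength $\alpha$. In their model, concepts partition the vocabulary, training is perfect, and the steered state feeds a linear softmax decoder. They prove that the probability of the target concept increases with $\alpha$ (their Theorem 3.6).

Their experiments leave this model in three ways. They steer middle layers, so a deep network lies between the edit and the output. They obtain negative prompts by sampling the steered model from an empty prompt. They also find that steering still works with $q=10$, although $h$ has thousands of coordinates. This suggests a question.

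> **Which strengths are guaranteed to promote a concept, whatever the network above the steered layer computes, and how many prompts does the guarantee need?**

Model-sampled negatives make an answer possible. With them, the steering vector is proportional to the covariance between the hidden state and the concept probability, however nonlinear that probability is.

**Contributions.**

1. For Gaussian activations and infinitely many prompts, we find the exact worst-case steering curve over all networks and concepts (Theorem 3.1).
2. We prove finite-sample guarantees for rule (1) once $q\gg\sqrt d$, and dimension-free guarantees for a *compensated* version of it (Theorems 3.2 and 3.4).
3. We show that order $\sqrt d$ prompts are necessary for every rule that moves along one learned direction (Theorem 3.5).
4. We show that only Gaussian laws give a guarantee for all concepts. For other laws, we find the exact quality of linear probe which ensures that weak steering helps (Theorem 4.1).

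The paper is theoretical and reports no experiments.

**Related work.** Steering by differences of activations is due to Turner et al. (2023) and Rimsky et al. (2024). Output guarantees are known for linear decoders (Park et al., 2024; Taimeskhanov et al., 2026), and for text sampled from a one-layer transformer steered just before its decoder (Taimeskhanov and Garreau, 2026). Im and Li (2025) show that the difference of means minimizes a squared error in activation space, which does not by itself constrain the output. Wang et al. (2026) derive locally optimal directions from derivatives of the network.

Empirically, steering can backfire (Tan et al., 2024), and its success has been linked to the linear accessibility of the concept (Billa, 2026). The preprint arXiv:2612.10211 studies how background features corrupt a finite-sample difference of means as an estimate of a direction. We bound the effect on the output instead, including when the direction is not recovered at all. We know of no earlier output guarantee, with or without sampling error, that holds for every downstream network.

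We borrow several classical ideas.

- The second inequality in (3) is the Jensen argument behind reward-weighted EM and mean shift (Dayan and Hinton, 1997; Comaniciu and Meer, 2002). The comparison with a slab is a moment argument in the style of Karlin and Studden (1966).
- Theorem 4.1 rests on Stein's identity (Stein, 1981).
- Shrinking to offset injected variance appears in particle filtering (Liu and West, 2001) and dimension-robust MCMC (Cotter et al., 2013). Norm-preserving steering (Vu and Nguyen, 2025; Aparin and Gaintseva, 2026) is a related correction, motivated by geometry rather than sampling error.
- Our main tool, Lemma A.3, follows the tradition of proving Gaussian inequalities by mass transport (Cordero-Erausquin, 2002).

## 2. Theoretical Framework

### 2.1. Activations and Concepts

**Setting.** Let $h\in\mathbb R^d$ be the activation at the steered layer, for a context sampled from the model. Its law $\rho$ has mean $\mu$ and invertible covariance $\Sigma$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

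**Definition 2.1 (Readout).** A *readout* is a measurable function $g:\mathbb R^d\to[0,1]$ with *base rate* $p:=\mathbb E\,g(h)>0$. We set $K:=\log(1/p)$.

The value $g(h)$ is the probability that the concept appears when the forward pass resumes from $h$. For a linear decoder, it is the softmax mass of the concept tokens. In general, $g$ may include further blocks, normalization, the sampling of a response and the verdict of a judge. We assume nothing else about it.

**Assumption 1 (Model-sampled prompts).** The $q$ negative activations have law $\rho$. The $q$ positive activations have law $\rho_+:=g\rho/p$, the law of $h$ given that the concept appears. All $2q$ activations are independent.

Thus positives are obtained by sampling the model and keeping the cases that show the concept.

**Assumption 2 (Gaussian activations).** $\rho=\mathcal N(\mu,\Sigma)$.

The positives need not be Gaussian, and neither steering rule below uses $\mu$ or $\Sigma$. Assumption 2 is an idealization. Section 4 shows in what sense it is necessary and how it can be relaxed.

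### 2.2. Steering Rules

**Infinitely many prompts.** Let $\mu_+$ be the mean of $\rho_+$. We define

$$v:=\mu_+-\mu,\qquad \kappa:=\|\Sigma^{-1/2}v\|,\qquad F(\alpha):=\mathbb E\,g(h+\alpha v).$$

We call $\kappa$ the *signal* and $F$ the *ideal curve*. Note that $F(0)=p$.

**Finitely many prompts.** Let $\hat\mu_+,\hat\mu_-$ be the two sample means and $\hat v:=\hat\mu_+-\hat\mu_-$. Throughout, finite-sample statements assume

$$\alpha>0,\qquad \tau:=\alpha^2/q\le 1/4 .$$

**Definition 2.2 (Additive and compensated steering).** For $c\in(0,1]$, consider the rule

$$S_c(h):=\hat\mu_-+c\,(h-\hat\mu_-)+\alpha\hat v .$$

*Additive steering* is the case $c=1$, which is (1). *Compensated steering* uses the unique $c\in[\sqrt{1-2\tau},1)$ such that

$$c^2+\frac{\alpha^2+(\alpha+c-1)^2}{q}=1 \tag{2}$$

(see Lemma A.1). We write $\widehat F_{\rm add}(\alpha)$ and $\widehat F_{\rm comp}(\alpha)$ for the corresponding values of $\mathbb E_h\,g(S_c(h))$, where $h\sim\rho$ is a fresh activation.

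Both quantities are random, since they depend on the prompts. The point $S_c(h)$ is a combination of $h$ and the $2q$ prompt activations whose coefficients sum to one. Equation (2) asks that their squares also sum to one. For large $q$ it gives $c\approx1-\alpha^2/q$.

## 3. Main Results

Assumptions 1 and 2 hold throughout this section. The proofs are in Appendix A.

### 3.1. Influence of $\alpha$ on the Ideal Curve

We first ask: *how bad can the ideal curve be, given only $p$ and $\kappa$?* Set

$$G(\alpha):=\tfrac12\,\alpha(2-\alpha)\,\kappa^2 .$$

**Theorem 3.1 (Worst-case curve).** *Suppose $\kappa>0$. There is a unique interval $[a,b]$, with $-\infty<a<b\le\infty$, on which the standard normal law has mass $p$ and conditional mean $\kappa$. Let $\alpha_\star:=(a+b)/(2\kappa)$. Then $\alpha_\star>1$, and the following hold.*

- ***(lower envelope)** For all $\alpha\ge0$,*
$$F(\alpha)\ \ge\ \Phi(b-\alpha\kappa)-\Phi(a-\alpha\kappa)\ \ge\ p\,e^{G(\alpha)} . \tag{3}$$
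- ***(safe strengths)** $F$ is strictly increasing on $[0,\alpha_\star)$, and $F>p$ on $(0,2\alpha_\star)$.*
- ***(sharpness)** The indicator of a slab with the same $p$ and $\kappa$ attains the first inequality for every $\alpha$. For fixed $\kappa$, we have $\alpha_\star\to1$ as $p\to0$.*

So no network can make the average concept probability turn down before $\alpha=1$, or return to its base rate before $\alpha=2$. Neither constant can be increased. At $\alpha=1$, the probability is multiplied by at least $e^{\kappa^2/2}$. When $\kappa$ is as large as $p$ allows, $b=\infty$ and the curve is an increasing sigmoid. This is the shape that Taimeskhanov et al. (2026) obtain, context by context, in their model.

### 3.2. Influence of the Number of Prompts

We next ask: *how much of this gain survives when $v$ is replaced by $\hat v$?* The negatives alone give $\mathbb E\|\Sigma^{-1/2}(\hat v-v)\|^2\ge d/q$. An argument based on $\hat v\approx v$ would therefore need $q\gg d/\kappa^2$. Far fewer prompts are enough.

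**Theorem 3.2 (Gain with $q$ prompts).** *Let $0<\alpha\le2$. The following hold for every readout.*

- ***(additive)***
$$\mathbb E\log\frac{\widehat F_{\rm add}(\alpha)}{p}\ \ge\ G(\alpha)-\tau K-\tau\sqrt{8Kd}-\tau^2d .$$
- ***(compensated)***
$$\mathbb E\log\frac{\widehat F_{\rm comp}(\alpha)}{p}\ \ge\ G(\alpha)-6\tau K .$$
- ***(compensated, in probability)** Let $\varepsilon:=\sqrt{\tau(1+K)}$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\log\frac{\widehat F_{\rm comp}(\alpha)}{p}\ \ge\ G(\alpha)-\frac{13\kappa\varepsilon+16\varepsilon^2}{\delta}.$$

The last two bounds do not involve $d$, $\Sigma$, or any smoothness of the network. Taking $\alpha=1$ gives an absolute constant $C$ such that

$$q\ \ge\ C\,\frac{1+\log(1/p)}{\kappa^2\delta^2}\quad\Longrightarrow\quad \mathbb P\Big(\widehat F_{\rm comp}(1)\ge p\,e^{\kappa^2/4}\Big)\ge1-\delta . \tag{4}$$

In particular, a rare concept costs only a logarithmic factor.

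**Remark 3.3 (The factor $\kappa^{-2}$ is needed).** Take $\rho=\mathcal N(0,1)$ and $g(h)=(1+r\operatorname{sign}h)/2$ with $0<r\le1$. Then $p=1/2$, $\kappa=r\sqrt{2/\pi}$ and $\mathrm{KL}(\rho_+\|\rho)\le r^2$. Either rule helps exactly when $S_c(0)>0$. This event would have probability $1/2$ if the positives had law $\rho$. By Pinsker's inequality, its probability is at most $1/2+\kappa\sqrt q$.

One may worry that the compensated rule gains by changing the model in some unrelated way. The next result shows that it reproduces the average effect of ideal steering on any bounded statistic of the output.

**Theorem 3.4 (Tracking of ideal steering).** *For every fixed measurable $f:\mathbb R^d\to[0,1]$,*

$$\Big\|\mathbb E_hf(S_c(h))-\mathbb Ef(h+\alpha v)\Big\|_{L^2}\ \le\ \sqrt\tau\,\big(1+\sqrt K\big)+\begin{cases}0&\text{(compensated)},\\[2pt] \tau\sqrt{d/2}&\text{(additive)},\end{cases}$$

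*where the norm is taken over the prompts.*

Here $\alpha$ may exceed $2$, and $f$ may be the probability of a token or of an off-target concept. Fix $p$ and $\alpha$. When $\sqrt d\ll q\ll d$, the vector $\hat v$ is mostly noise, yet on average adding it has the same effect as adding $v$. With compensation, $q\gg1$ is enough.

### 3.3. Influence of the Dimension

Finally we ask: *could a better direction, or a prompt-adaptive strength, remove the $\sqrt d$ without compensation?* It cannot. Take $\rho=\mathcal N(0,I_d)$ and, for a unit vector $e$, the readout

$$g_e(h):=\mathbf 1\{\langle h,e\rangle>0,\ \|h\|^2\le d\}.$$

The concept appears when the activation points the right way and is not too large. The values of $p$ and $\kappa$ do not depend on $e$.

**Theorem 3.5 (The $\sqrt d$ barrier).** *For the readouts $g_e$, the following hold.*

- ***(ideal steering works)** As $d\to\infty$, we have $p\to1/4$, $\kappa\to\sqrt{2/\pi}$ and $F(\alpha)\to\frac12\Phi(\alpha\sqrt{2/\pi})$.*
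- ***(noise creates a bump)** If $d\to\infty$ and $q/\sqrt d\to\nu\in(0,\infty)$, then for each fixed $\alpha>0$,*
$$\widehat F_{\rm add}(\alpha)\ \longrightarrow\ \Phi\big(\alpha\sqrt{2/\pi}\big)\,\Phi\big(-\sqrt2\,\alpha^2/\nu\big)\quad\text{in probability.}$$
- ***(no single direction works)** Let $d\ge4$. Consider any procedure, possibly randomized and knowing $\rho$, that computes a unit vector $u$ from the prompts. There is an $e$ for which*
$$\mathbb E\,\sup_{t\in\mathbb R}g_e(h+tu)\ \le\ p+3\sqrt{q/\sqrt d}\, .$$

The supremum is inside the expectation, so an oracle may choose the strength separately for each input. The bound therefore covers probe directions, principal components, clamping, and adaptive strengths along a fixed direction.

On this family, suppose that $q\to\infty$ with $q=o(\sqrt d)$. Every such method has vanishing gain in the worst case, while compensated steering converges to the ideal curve by Theorem 3.4. The second item also shows that a rise followed by a fall can be caused by sampling error alone.

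## 4. Steering Non-Gaussian Activations

We now keep Assumption 1 and drop Assumption 2. For a readout with $\operatorname{Var}g(h)>0$, let

$$R^2:=\frac{p^2\kappa^2}{\operatorname{Var}g(h)} .$$

This is the fraction of the variance of $g(h)$ explained by the best affine probe. Suppose that $\rho$ has a density in $W^{1,1}(\mathbb R^d)$ with finite Fisher information matrix $J:=\mathbb E[\nabla\log\rho\,\nabla\log\rho^\top]$. We then write $\lambda$ for the largest eigenvalue of $\Sigma J$. It satisfies $\lambda\ge1$, with equality only for Gaussian laws.

**Theorem 4.1 (Rigidity and probing threshold).**

- ***(rigidity)** If $\rho$ is any non-Gaussian law, then for every $A>0$ there is a smooth readout whose ideal curve is strictly decreasing on $[-A,A]$.*
- ***(probing threshold)** Suppose that $J$ is finite. If $R^2>1-1/\lambda$, then $F'(0)>0$. If $\lambda>1$, there are smooth readouts with $F'(0)<0$ and $R^2$ arbitrarily close to $1-1/\lambda$.*

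The threshold is thus exact for each such law. It need not grow with $d$. For invertible affine images of independent logistic coordinates, it equals $1-9/\pi^2\approx0.09$. For Laplace coordinates, it equals $1/2$.

**Remark 4.2 (Only part of the state must be Gaussian).** Suppose that the concept probability is $g(h,\zeta)$, where $h$ is Gaussian and $\zeta$ is independent of $h$ and not steered. Put $\bar g(h):=\mathbb E_\zeta\,g(h,\zeta)$. Given the concept, $h$ has law $\bar g\rho/p$, so Theorems 3.1, 3.2 and 3.4 apply to $\bar g$. Two cases are useful.

- *Steering all positions.* Let $h$ be the token average of the residual stream, and $\zeta$ the deviations from that average. Adding one vector at every position changes only $h$. The required independence holds, for example, when the rows are jointly Gaussian and exchangeable.
- *Matched pairs.* Let the full state be $\zeta+h$, with $\zeta$ of arbitrary law. Suppose that each negative prompt shares $\zeta$ with its positive partner and has a fresh $h$. Then $\zeta$ cancels in $\hat v$, and our guarantees for ideal and additive steering hold for any such Gaussian mixture. This is consistent with rigidity, because these negatives are not drawn from the law of the full state.

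## 5. Conclusion

With Gaussian activations and model-sampled negatives, every strength in $(0,2)$ along a nonzero ideal vector promotes the concept, for every network. Reproducing ideal steering additively takes order $\sqrt d$ prompts, and this order is optimal among single-direction rules. A shrinkage that depends only on $\alpha$ and $q$ removes the dependence on the dimension.

Our guarantees are averages over contexts. They do not exclude harm on individual inputs, and they do not control the cross-entropy. We do not know whether the factor $\log(1/p)$ in (4) is necessary. Whether compensation helps in real language models remains to be tested.

## A. Proofs

Ideal steering and the rules $S_c$ commute with invertible affine changes of coordinates. We therefore assume $\mu=0$ and $\Sigma=I$, so that $\kappa=\|v\|$. We write $\gamma$ for the standard Gaussian law.

### A.1. Technical Lemmas

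We use three standard facts about $Z\sim\gamma$.

- **(T)** If $\mathrm{KL}(\pi\|\gamma)<\infty$, there is a measurable map $T$ with $T(Z)\sim\pi$ and $\mathbb E\|T(Z)-Z\|^2\le2\,\mathrm{KL}(\pi\|\gamma)$ (Brenier, 1991; Talagrand, 1996).
- **(P)** An $L$-Lipschitz function of $Z$ has variance at most $L^2$ (the Gaussian Poincaré inequality).
- **(H)** Let $D=\sum_kD^{(k)}$ be the Hermite expansion of a vector field in $L^2(\gamma)$, and let $0<t<1$. Then $U(z):=\mathbb E\,D(tz+\sqrt{1-t^2}Z)$ equals $\sum_kt^kD^{(k)}(z)$, and
$$\mathbb E\big(\langle Z,U(Z)\rangle-\operatorname{div}U(Z)\big)^2\le\mathbb E\|U(Z)\|^2+\mathbb E\|\nabla U(Z)\|_F^2=\sum_k(k+1)t^{2k}\|D^{(k)}\|_{L^2}^2$$
(Nualart, 2006, Sections 1.2–1.4).

Set

$$\beta:=\alpha+c-1,\qquad s^2:=c^2+\frac{\alpha^2+\beta^2}{q},\qquad s>0,$$

so that $S_c(h)=ch+\alpha\hat\mu_+-\beta\hat\mu_-$. Additive steering has $s^2=1+2\tau$, and compensated steering has $s=1$.

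**Lemma A.1 (Shrinkage factor).** *Equation (2) has a unique root in $[\sqrt{1-2\tau},1)$. For both rules, $c^2\ge1-2\tau\ge1/2$ and $s^2-c^2\le2\tau$.*

*Proof.* Let $c\in[\sqrt{1-2\tau},1]$. Since $\alpha\le\sqrt q/2\le q/2$, we have $1-c\le2\tau\le\alpha$. Hence $0\le\beta\le\alpha$, which gives $s^2-c^2\le2\tau$. On this interval, $s^2$ is continuous and strictly increasing in $c$. It is at most $1$ at the left endpoint and exceeds $1$ at the right endpoint. ∎

**A coupling.** In the rest of this subsection, $\rho=\gamma$. Since $g\le1$, we have $\mathrm{KL}(\rho_+\|\gamma)\le K$. Let $T$ be given by (T) for $\pi=\rho_+$, and put $D(x):=T(x)-x$. Then $\mathbb ED(Z)=v$. Define $\eta\ge0$ and $\omega\ge0$ by

$$\eta^2:=\mathbb E\|D(Z)-v\|^2,\qquad \omega^2:=\mathbb E\|D(Z)\|^2=\kappa^2+\eta^2\le2K. \tag{5}$$

Take independent standard Gaussian vectors $W_1,\dots,W_q,N_1,\dots,N_q,B$. Realize the positives as $T(W_i)$ and the negatives as $N_i$. With bars denoting averages over $i=1,\dots,q$, set

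$$m:=\alpha\bar W-\beta\bar N,\qquad W_0:=\frac{cB+m}{s},\qquad D_i:=D(W_i),\qquad \Delta:=D_0-\alpha\bar D .$$

Then $m\sim\mathcal N(0,(s^2-c^2)I)$ and $W_0\sim\gamma$. The steering rule becomes

$$S_c(h)=ch+w,\qquad w:=m+\alpha\bar D .$$

**Lemma A.2 (Residual displacement).** $\mathbb E\|\Delta\|^2\le(1-\alpha)^2\kappa^2+(1+\tau)\eta^2$.

*Proof.* Separating means from fluctuations gives

$$\mathbb E\|\Delta\|^2=(1-\alpha)^2\kappa^2+\eta^2+\tau\eta^2-2\alpha\,\mathbb E\langle D_0-v,D_1-v\rangle .$$

The pair $(W_0,W_1)$ is jointly Gaussian with cross-covariance $rI$, where $r=\alpha/(qs)\in[0,1]$. It has the law of $(\sqrt rZ+\sqrt{1-r}Z_0,\ \sqrt rZ+\sqrt{1-r}Z_1)$ for independent standard Gaussians $Z,Z_0,Z_1$. Given $Z$, the two vectors are independent and identically distributed. The last expectation therefore equals $\mathbb E\|\mathbb E[D_0-v\mid Z]\|^2\ge0$. ∎

The next lemma removes the readout from the problem. The idea is to apply one transport map both to the positive prompts and to the steered activation.

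**Lemma A.3 (Transport bound).** *Let $\widehat F:=\mathbb E_h\,g(S_c(h))$ and $\Gamma:=\Delta-(s-1)W_0$. Almost surely,*

$$\log\frac{\widehat F}{p}\ \ge\ \mathbb E_B\Big[\langle W_0,D_0\rangle+\frac{\|D_0\|^2}{2}-\frac{\langle B,\Gamma\rangle}{c}-\frac{\|\Gamma\|^2}{2c^2}\Big]-d\log s . \tag{6}$$

*Consequently, with $\theta:=\mathbb E\langle Z,D(Z)\rangle$,*

$$\mathbb E\log\frac{\widehat F}{p}\ \ge\ \frac{\omega^2}{2}-\frac{\mathbb E\|\Gamma\|^2}{2c^2}+\frac{s-1}{s}\,\theta-d\Big(\log s-\frac{s-1}{s}\Big). \tag{7}$$

*Proof.* The density of $\mathcal N(x,\sigma^2I)$ with respect to $\gamma$ is

$$L_{x,\sigma}(y):=\sigma^{-d}\exp\Big(\frac{\|y\|^2}{2}-\frac{\|y-x\|^2}{2\sigma^2}\Big).$$

Condition on $(W_i,N_i)_{i=1}^q$. Then $W_0\sim\mathcal N(m/s,(c/s)^2I)$. Using $g\gamma=p\rho_+$, then the map $T$, then a change of measure, we obtain

$$\frac{\widehat F}{p}=\int L_{w,c}\,d\rho_+=\int L_{w,c}(T(x))\,\gamma(dx)=\mathbb E_B\left[\frac{L_{w,c}(T(W_0))}{L_{m/s,\,c/s}(W_0)}\right].$$

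We have $T(W_0)=W_0+D_0$ and $T(W_0)-w=cB+\Gamma$. The logarithm of the ratio is therefore

$$-d\log s+\frac{\|W_0+D_0\|^2-\|W_0\|^2}{2}-\frac{\|cB+\Gamma\|^2}{2c^2}+\frac{\|B\|^2}{2}.$$

This is integrable by (5). Jensen's inequality gives (6).

For (7), note that $B$ is independent of $\bar D$ and that $\mathbb E[B\mid W_0]=(c/s)W_0$. Hence $\mathbb E\langle B,\Gamma\rangle=(c/s)\big(\theta-(s-1)d\big)$. Now take expectations in (6). ∎

### A.2. Proof of Theorem 3.1

**Reduction to one dimension.** Let $g_1(x)$ be the Gaussian average of $g$ over the hyperplane $\langle h,v\rangle=\kappa x$. Then $0\le g_1\le1$, $\int g_1\varphi=p$ and $\int xg_1\varphi=p\kappa$. Moreover $F(\alpha)=H(\alpha\kappa)$, where

$$H(t):=\int g_1(x)\varphi(x-t)\,dx=e^{-t^2/2}\int g_1(x)e^{tx}\varphi(x)\,dx .$$

**The interval.** Since $\kappa>0$, we have $p<1$. Slide an interval of mass $p$ from the symmetric position to $[a_0,\infty)$, where $a_0:=\Phi^{-1}(1-p)$. Its conditional mean increases continuously and strictly from $0$ to $\varphi(a_0)/p$. The pointwise inequality

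$$(g_1(x)-\mathbf 1_{[a_0,\infty)}(x))(x-a_0)\le0$$

integrates to $\kappa\le\varphi(a_0)/p$. So $[a,b]$ exists, is unique, and satisfies $a+b>0$. If $b=\infty$, then equality holds and $g_1=\mathbf 1_{[a,\infty)}$ almost everywhere.

**Comparison.** Let $H_0(t):=\Phi(b-t)-\Phi(a-t)$. We claim that

$$(\log H)'(t)\ge(\log H_0)'(t)\qquad\text{for }t>0. \tag{8}$$

This is clear if $b=\infty$, so let $b<\infty$. The function $k:=g_1-\mathbf 1_{[a,b]}$ is nonpositive on $[a,b]$ and nonnegative elsewhere. It is orthogonal to affine functions in $L^2(\varphi)$.

Let $x_t:=t+(\log H_0)'(t)$. This is the mean of $\mathcal N(t,1)$ conditioned on $[a,b]$, so $a<x_t<b$. Put $\psi(x):=(x-x_t)e^{tx}$, and let $\ell$ be the affine function that agrees with $\psi$ at $a$ and $b$.

Since $\psi''$ has a single simple zero, $\psi-\ell$ has at most three zeros, counted with multiplicity. Since $\psi(a)<0<\psi(b)$, the slope of $\ell$ is positive. Hence $\psi-\ell\to+\infty$ at both ends of the line, and the number of zeros is even. The only zeros are thus $a$ and $b$, and both are simple. It follows that $k\,(\psi-\ell)\ge0$ everywhere.

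By the choice of $x_t$, we have $\int_a^b\psi\varphi=0$. Therefore

$$\int g_1\psi\varphi=\int k\,(\psi-\ell)\varphi\ge0 .$$

This says that $t+(\log H)'(t)\ge x_t$, which is (8).

**Conclusion.** Since $H(0)=H_0(0)=p$, (8) gives $H\ge H_0$ on $[0,\infty)$. Jensen's inequality gives $H_0(t)\ge p\,e^{t\kappa-t^2/2}$. This proves (3).

The function $H_0$ has positive derivative for $t<(a+b)/2$, and is symmetric about that point when $b<\infty$. Together with (8), this proves the second item.

If $b<\infty$, the midpoint $x_0:=(a+b)/2$ is positive, so $\varphi(x_0+y)<\varphi(x_0-y)$ for $y>0$. Hence $\kappa<x_0$, that is, $\alpha_\star>1$.

The readout $\mathbf 1\{a\le h_1\le b\}$ has base rate $p$, signal $\kappa$ and ideal curve $H_0(\alpha\kappa)$. Finally, $[a,b]$ contains $\kappa$ and has mass $p$. Both endpoints therefore tend to $\kappa$ as $p\to0$. ∎

### A.3. Proof of Theorem 3.2

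**Additive steering.** Here $c=1$ and $0\le s-1\le\tau$. For $i\ge1$ we have $\mathbb E[W_0\mid W_i]=\frac{\alpha}{qs}W_i$, so $\mathbb E\langle\Delta,W_0\rangle=(1-\tau/s)\theta$. Thus

$$\mathbb E\|\Gamma\|^2=\mathbb E\|\Delta\|^2-2(s-1)(1-\tau/s)\theta+(s-1)^2d .$$

The right side of (7) becomes

$$\frac{\omega^2-\mathbb E\|\Delta\|^2}{2}+(s-1)\Big(1+\frac{1-\tau}{s}\Big)\theta-d\Big(\frac{(s-1)^2}{2}+\log s-\frac{s-1}{s}\Big).$$

We bound the three terms in turn.

- By Lemma A.2, the first is at least $G(\alpha)-\tau\eta^2/2$.
- Since $|\theta|=|\mathbb E\langle Z,D(Z)-v\rangle|\le\eta\sqrt d$, the second is at least $-2\tau\eta\sqrt d$.
- Since $\log s-\frac{s-1}{s}=\int_1^s\frac{x-1}{x^2}\,dx\le\frac{(s-1)^2}{2}$, the third is at least $-\tau^2d$.

The claim follows from $\eta^2\le2K$.

**Compensated steering.** Here $s=1$, so $\Gamma=\Delta$ and the terms of (7) containing $d$ or $\theta$ vanish. By Lemmas A.1 and A.2,

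$$\mathbb E\log\frac{\widehat F_{\rm comp}}{p}\ \ge\ \frac{c^2\omega^2-\mathbb E\|\Delta\|^2}{2c^2}\ \ge\ \frac{2G(\alpha)-\tau(2\kappa^2+3\eta^2)}{2c^2}.$$

Since $G(\alpha)\ge0$ and $1/2\le c^2\le1$, this is at least $G(\alpha)-3\tau\omega^2\ge G(\alpha)-6\tau K$.

**The bound in probability.** Keep $s=1$ and let $t:=\sqrt{1-c^2}$, so that $t^2\le2\tau\le1/2$. Write $m=tZ$ with $Z\sim\gamma$, and let $U(z):=\mathbb E_BD(tz+cB)$. Differentiating the Gaussian kernel gives

$$\operatorname{div}U(z)=\frac tc\,\mathbb E_B\langle B,D(tz+cB)\rangle .$$

Since $W_0-B/c=tZ-(t^2/c)B$, it follows that

$$Q:=\mathbb E_B\langle W_0-B/c,\,D_0\rangle=t\big(\langle Z,U(Z)\rangle-\operatorname{div}U(Z)\big).$$

Also $\mathbb E_B\langle B,\bar D\rangle=0$, so (6) reads

$$\log\frac{\widehat F_{\rm comp}}{p}\ \ge\ Q+\frac{2\langle U(Z),\alpha\bar D\rangle-\|\alpha\bar D\|^2-t^2\,\mathbb E_B\|D_0\|^2}{2c^2}.$$

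Put $x:=U(Z)-v$ and $y:=\alpha(\bar D-v)$. The right side equals $G(\alpha)/c^2+\mathcal E$, where

$$\mathcal E:=Q+\frac{2\alpha\langle v,x\rangle+2(1-\alpha)\langle v,y\rangle+2\langle x,y\rangle-\|y\|^2-t^2\,\mathbb E_B\|D_0\|^2}{2c^2}.$$

We have $t\le\sqrt2\,\varepsilon$, and $t\omega\le2\varepsilon$ by (5). Moreover $(k+1)t^{2k}\le2t^2$ for $k\ge1$. Fact (H) then gives

$$\|Q\|_{L^2}\le t\kappa+\sqrt2\,t^2\eta\le\sqrt2\,\kappa\varepsilon+4\varepsilon^2,\qquad \|x\|_{L^2}\le t\eta\le2\varepsilon .$$

By independence, $\|y\|_{L^2}=\sqrt\tau\,\eta\le\sqrt2\,\varepsilon$. Using $2c^2\ge1$, $0<\alpha\le2$ and the Cauchy–Schwarz inequality, we obtain

$$\mathbb E|\mathcal E|\le\big(\sqrt2+8+2\sqrt2\big)\kappa\varepsilon+\big(4+4\sqrt2+2+4\big)\varepsilon^2\le13\kappa\varepsilon+16\varepsilon^2 .$$

Markov's inequality and $G(\alpha)/c^2\ge G(\alpha)$ finish the proof. ∎

For (4), take $C=3600$. Then $\varepsilon\le\kappa\delta/60$, so the error term is below $\kappa^2/4$. The requirement $q\ge4$ holds because $\kappa^2\le2K$.

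### A.4. Proof of Theorem 3.4

Let $\Psi(x):=\mathbb Ef(cB+x)$, so that $\mathbb E_hf(S_c(h))=\Psi(m+\alpha\bar D)$. The total variation distance between $\mathcal N(x,c^2I)$ and $\mathcal N(x',c^2I)$ is at most $\|x-x'\|/(c\sqrt{2\pi})$. By Lemma A.1, $\Psi$ is therefore $\pi^{-1/2}$-Lipschitz. Hence

$$\|\Psi(m+\alpha\bar D)-\Psi(m+\alpha v)\|_{L^2}\le\eta\sqrt{\tau/\pi}\le\sqrt{\tau K}.$$

By (P) and Lemma A.1, the standard deviation of $\Psi(m+\alpha v)$ is at most $\sqrt{2\tau/\pi}\le\sqrt\tau$. Its mean is $\mathbb Ef(sZ+\alpha v)$.

For compensated steering, $s=1$ and we are done. For additive steering,

$$\mathrm{KL}\big(\mathcal N(0,s^2I)\,\|\,\gamma\big)=\frac d2\big(2\tau-\log(1+2\tau)\big)\le d\tau^2 .$$

By Pinsker's inequality, replacing $s$ by $1$ changes the mean by at most $\tau\sqrt{d/2}$. ∎

### A.5. Proof of Theorem 3.5

**The limits.** As $d\to\infty$, the pair $\big(\langle h,e\rangle,(\|h\|^2-d)/\sqrt{2d}\big)$ converges in law to $\mathcal N(0,I_2)$. Hence $p\to1/4$. By symmetry $v=\kappa e$, and uniform integrability gives $\kappa\to\sqrt{2/\pi}$.

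Consider deterministic vectors $w$ with $\langle w,e\rangle\to x$ and $\|w\|^2/\sqrt{2d}\to y$. The term $2\langle h,w\rangle/\sqrt{2d}$ has variance $2\|w\|^2/d\to0$. Expanding $\|h+w\|^2$ therefore gives

$$\mathbb E\,g_e(h+w)\to\Phi(x)\Phi(-y). \tag{9}$$

Taking $w=\alpha v$ proves the first item.

For the second, the coupling gives $\hat v=(\bar W-\bar N)+\bar D$. Here $\bar W-\bar N\sim\mathcal N(0,2I/q)$ and $\mathbb E\|\bar D-v\|^2\le2K/q\to0$. So $\langle\hat v,e\rangle\to\sqrt{2/\pi}$ and $\|\hat v\|^2/\sqrt{2d}\to\sqrt2/\nu$ in probability. Apply (9) with $w=\alpha\hat v$ along almost surely convergent subsequences.

**A learned direction has small overlap.** Draw $e$ uniformly from the sphere and put $r:=\langle u,e\rangle$. Consider a reference experiment in which the positives are independent of $e$, with law $\gamma$ conditioned on $\|h\|^2\le d$. The true joint law has density at most $2^q$ with respect to the reference law.

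In the reference experiment $u$ is independent of $e$, so

$$\mathbb E_{\rm ref}\,r^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le\frac{(2k-1)!!}{d^k}.$$

Comparison with a standard normal variable gives $\mathbb E_{\rm ref}\exp(dr^2/4)\le\sqrt2$. By Jensen's inequality, $\exp(d\,\mathbb Er^2/4)\le2^{q+1/2}$. Hence

$$\mathbb Er^2\le(6\log2)\,q/d. \tag{10}$$

**Small overlap gives small gain.** Fix $u$ and $e$ with $r^2\le1/2$. Write $e=ru+\sqrt{1-r^2}\,e'$, where $e'$ is a unit vector orthogonal to $u$. Let $\xi:=\langle h,e'\rangle$, and let $Y$ be the squared norm of the component of $h$ orthogonal to $u$ and $e'$. Then $\xi\sim\mathcal N(0,1)$ and $Y\sim\chi^2_{d-2}$ are independent. Neither changes when $h$ moves along $u$.

Suppose that $g_e(h+tu)=1$, and put $z:=\langle h,u\rangle+t$. Then $z^2+Y\le d$ and $rz+\sqrt{1-r^2}\,\xi>0$. So $Y\le d$ and $\xi>-\sqrt2\,|r|\sqrt{d-Y}$. Since $\mathbb E(d-Y)^2=2d$, we get

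$$\mathbb E_h\sup_tg_e(h+tu)\le\frac12\mathbb P(Y\le d)+\frac{|r|}{\sqrt\pi}\,\mathbb E\sqrt{(d-Y)_+}\le\frac12\mathbb P(Y\le d)+|r|\,d^{1/4}.$$

The final bound also holds when $r^2>1/2$, because then $|r|\,d^{1/4}\ge1$.

The recurrence for the incomplete gamma function and Stirling's lower bound give

$$\mathbb P(\chi^2_{d-2}\le d)-\mathbb P(\chi^2_d\le d)=\frac{(d/2)^{d/2}\exp(-d/2)}{\Gamma(d/2+1)}\le\frac1{\sqrt{\pi d}},$$

where $\Gamma(\cdot)$ is Euler's function. Also $p=\frac12\mathbb P(\chi_d^2\le d)$. Averaging and using (10), we find

$$\mathbb E\sup_tg_e(h+tu)\le p+\frac{1}{2\sqrt{\pi d}}+\sqrt{6\log2}\;\frac{\sqrt q}{d^{1/4}}\le p+\frac{3\sqrt q}{d^{1/4}}.$$

This holds on average over $e$, so it holds for some $e$. ∎

### A.6. Proof of Theorem 4.1

**Rigidity.** For $\phi\in C_c^\infty(\mathbb R^d)$, define the linear maps

$$a(\phi):=\mathbb E[h\,\phi(h)],\qquad b(\phi):=\mathbb E[\nabla\phi(h)].$$

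Let $\chi\in C_c^\infty$ equal $1$ near the origin. For $u\in\mathbb R^d$, the functions $\phi_n(h):=\langle u,h\rangle\chi(h/n)$ satisfy $a(\phi_n)\to u$ and $b(\phi_n)\to u$. In particular, $a$ is onto.

Suppose that $\langle a(\phi),b(\phi)\rangle\ge0$ for all $\phi$. If $a(\psi)=0$, then $\langle a(\phi),b(\phi)+t\,b(\psi)\rangle\ge0$ for all $\phi$ and all real $t$. This forces $b(\psi)=0$. Hence $b=Ma$ for some matrix $M$, and the functions $\phi_n$ show that $M=I$.

Using the same cutoff, the identity $a=b$ extends to sines and cosines of linear forms. The characteristic function of $\rho$ then satisfies $\nabla\hat\rho(\xi)=-\xi\hat\rho(\xi)$, so $\rho=\gamma$.

If $\rho$ is not Gaussian, there is therefore a $\phi$ with $\langle a(\phi),b(\phi)\rangle<0$. For small $\epsilon>0$, the function $g:=\frac12+\epsilon\phi$ is a readout with $v=\epsilon\,a(\phi)/p$. Its ideal curve satisfies

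$$F'(\alpha)=\frac{\epsilon^2}{p}\Big\langle a(\phi),\ \mathbb E\,\nabla\phi\big(h+\alpha\epsilon\,a(\phi)/p\big)\Big\rangle .$$

Since $\nabla\phi$ is Lipschitz, this is negative on $[-A,A]$ when $\epsilon$ is small enough.

**Probing threshold.** Let $\sigma:=-\nabla\log\rho$. Integration by parts with the cutoff $\chi(h/n)$ gives $\mathbb E\sigma=0$ and $\mathbb E[\sigma h^\top]=I$. Thus $\sigma-h$ is orthogonal to affine functions and has covariance $J-I$. In particular $\lambda\ge1$, and $\lambda=1$ forces $\sigma=h$, that is, $\rho=\gamma$.

Translation of a $W^{1,1}$ density is differentiable in $L^1$. Hence $F'(0)=\mathbb E[g\,\langle v,\sigma\rangle]$. Put $a:=\mathbb E[hg]=pv$ and $g^\perp:=g-p-\langle a,h\rangle$. Then $\|a\|^2=R^2\operatorname{Var}g$ and $\operatorname{Var}g^\perp=(1-R^2)\operatorname{Var}g$. By the Cauchy–Schwarz inequality,

$$pF'(0)=\|a\|^2+\mathbb E\big[g^\perp\langle a,\sigma-h\rangle\big]\ \ge\ R\Big(R-\sqrt{(\lambda-1)(1-R^2)}\Big)\operatorname{Var}g .$$

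The right side is positive when $R^2>1-1/\lambda$.

For sharpness, let $\lambda>1$, and let $e$ be a unit eigenvector of $J$ for $\lambda$. Choose $r>0$ with $r^2<1-1/\lambda$, and set

$$\phi:=r\langle e,h\rangle-\sqrt{\frac{1-r^2}{\lambda-1}}\;\langle e,\sigma-h\rangle .$$

This function has variance $1$, its affine part has variance $r^2$, and

$$\big\langle\mathbb E[h\phi],\mathbb E[\sigma\phi]\big\rangle=r\Big(r-\sqrt{(\lambda-1)(1-r^2)}\Big)<0 .$$

All three quantities are continuous on $L^2(\rho)$, where $C_c^\infty$ is dense. Replace $\phi$ by a close approximation $\tilde\phi\in C_c^\infty$, and take $g:=\frac12+\epsilon\tilde\phi$ with $\epsilon$ small. Then $R^2$ is as close to $r^2$ as we wish, and

$$pF'(0)=\epsilon^2\big\langle\mathbb E[h\tilde\phi],\mathbb E[\sigma\tilde\phi]\big\rangle<0 .$$

Letting $r^2\uparrow1-1/\lambda$ completes the proof. ∎
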